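\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\It}{\mathcal{I}_t}
\newcommand{\Ihat}{\hat{\mathcal{I}}_t}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pre}{\sigma^2_{\mathrm{pre}}}
\newcommand{\post}{\sigma^2_{\mathrm{post}}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\Var}{Var}
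\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Estimating the Forecast-Revision Scale without a Forecast:
One-Path Recovery, a Sharp Threshold, and the Price of Ill-Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{forecast-revision scale} $\It$ of Foo and Chang is the
root-mean-square change in the forecast of $X_{t+1}$ caused by seeing $X_t$.
Their estimators of it all start from a fitted predictor. We show that for
stationary Gaussian data no predictor is needed. Let $X_1,\dots,X_T$ be one
path whose covariance matrix has eigenvalues in $[1,M]$, with no model,
spectral smoothness or mixing rate assumed. We estimate $\It^2$, relative to
the prediction risk, with expected error at most
$C\exp\{-c\log r/(\sqrt M\log\log r)\}$, where $r=T-t$. The bound is the same
for every length $t$ of the history. It also covers the order-$t$ prediction
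error variance and extends to non-Gaussian linear processes. For fixed $M$,
uniformly consistent estimation is possible if and only if $T-t\to\infty$,
whereas the revision itself cannot be learned unless $t/T\to0$. When $t$ is
proportional to $T$, every estimator has error at least $cT^{-C/\sqrt M}$. The
critical condition number is therefore $(\log T)^{2+o(1)}$. The estimator uses
Fej\'er--Riesz factorization in place of independent replications.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Can the worth of an observation to a forecaster be measured by someone who
cannot forecast? Foo and Chang \citep{foochang} quantify that worth by $\It$,
the scale of the revision
$D_t=\E[X_{t+1}\mid\F_t]-\E[X_{t+1}\mid\F_{t-1}]$. They identify it through
replication, local averaging, or a correctly specified model. In their
framework an estimator first forms the revision from a fitted predictor and
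then estimates its second moment. Their advice is to match the estimator to the
structure of the process. This leaves open what can be learned when there is no
structure to match.

We answer this question for stationary Gaussian sequences. Two obstacles stand
in the way. The best forecast from $t$ past values has $t$ unknown
coefficients, which one path cannot determine when $t$ is comparable to $T$.
Moreover, dependence may stretch across the whole record, so the path cannot be
cut into independent pieces. In regression terms there are $t$ regressors and
only $r=T-t$ rows, and the rows overlap almost completely.

The paper makes four contributions. First, we show that the revision is out of
reach: every estimator of $D_t$ has worst-case mean-squared error at least
$ct/T$ (Theorem~\ref{thm:revision}). Second, and mainly, we estimate its scale
with an error that depends only on $r$ and the condition number $M$
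(Theorem~\ref{thm:main}). A fixed number of observations beyond the window
gives any prescribed accuracy, however long the window is. Third, we prove
lower bounds for all estimators (Theorem~\ref{thm:lower}). They show that
$r\to\infty$ is the exact threshold. At proportional lags they match the
exponent of the rate up to a factor $\log\log T$. Fourth, we give a device for
estimating products of autocovariances without bias from a single path
(Lemma~\ref{lem:product}), on which the estimator rests.

\subsection{Related work and positioning}
\label{sec:related}

The prediction error variance was estimated from the log-periodogram by Davis
and Jones \citep{davisjones} and by Hannan and Nicholls \citep{hannan}. Those
results concern one fixed process and its infinite past. Long autoregressions
\citep{berk} use orders much smaller than $T$. Guarantees for estimated
Toeplitz matrices \citep{cairenzhou} and for the predictors built from them
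\citep{espinasse} require a regular spectral density. Universal prediction of
ergodic processes \citep{morvai} needs no such regularity, but is not uniform
over processes.

The closest results are for regression with independent rows. There the
unexplained variance can be estimated from fewer rows than regressors
\citep{dicker,verzelen,kong}. With $t$ regressors, at least order $\sqrt t$ rows
are still necessary, even when the design covariance is known
\citep{verzelen,kong}. From Kong and Valiant \citep{kong} we take the plan of
approximating a matrix inverse by a polynomial and estimating each power
separately. Polynomial approximation of a functional goes back at least to
\citep{lepski}. The estimators of powers in \citep{kong} multiply statistics of
independent rows. Replacing that step, and removing the dependence on $t$, is
the main work here.

Our main lower bound is related to Steklov's problem on the growth of
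orthogonal polynomials \citep{rakhmanov,adt}. Adding point masses to a spectral
measure is a device from that literature, and Denisov \citep{denisov} showed
that power growth can occur for weights bounded above and below. We need a
sharp dependence on the condition number, which we obtain from an explicit
matrix and the logarithmic test-function argument of Moser \citep{moser}. We
know of no earlier uniformly consistent estimator of $\It$, or of the order-$t$
prediction error, at lags proportional to $T$ under eigenvalue bounds alone.

Section~\ref{sec:scale} defines the target and the risk.
Section~\ref{sec:estimators} states the results and builds the estimator.
Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss their scope and
conclude. The longer proofs are in Appendices~\ref{app:upper}
and~\ref{app:lower}.

\section{The Forecast-Revision Scale of a Finite History}
\label{sec:scale}

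Let $(X_s)_{s\in\mathbb Z}$ be real, centred and second-order stationary, with
autocovariances $\gamma_h=\int e^{\ii hx}\mu(dx)$ and symmetric spectral
measure $\mu$. Write $\Sigma_n=(\gamma_{i-j})_{0\le i,j<n}$. We observe
$X=(X_1,\dots,X_T)$, put $\F_t=\sigma(X_1,\dots,X_t)$, and assume
\begin{equation}
  I\preceq\Sigma_T\preceq MI
  \label{eq:class}
\end{equation}
for a known $M\ge2$. Any measurable spectral density with values in $[1,M]$,
taken with respect to $dx/2\pi$, satisfies \eqref{eq:class}. The process may
change with $T$.

\begin{definition}[Forecast-revision scale]
\label{def:scale}
For $2\le t<T$, let $D_t$ be the linear projection of $X_{t+1}$ on
$X_1,\dots,X_t$ minus its projection on $X_1,\dots,X_{t-1}$. Let $\post$ and
$\pre$ be the mean-squared errors of these two projections. Then
$\It^2=\E D_t^2=\pre-\post$.
\end{definition}

For Gaussian data this is exactly the conditional scale of \citep{foochang},
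and $\mathcal J_t=\frac12\log(\pre/\post)$ is the conditional mutual
information $I(X_t;X_{t+1}\mid\F_{t-1})$. Let $\Omega$ be the upper-left
$2\times2$ block of $\Sigma_{t+1}^{-1}$. Since $\Sigma_{t+1}$ is the covariance
matrix of $(X_{t+1},X_t,\dots,X_1)$,
\begin{equation}
  \pre=(\Omega^{-1})_{00},\qquad \post=1/\Omega_{00}.
  \label{eq:omega}
\end{equation}

\begin{definition}[Loss and minimax risk]
The loss of an estimate is
$\mathcal L_t=\min\{1,|\Ihat^2-\It^2|/\pre\}$. The minimax risk is
$\Risk(T,t,M)=\inf\sup\E\mathcal L_t$, where the infimum is over all functions
of $X$ and the supremum is over Gaussian processes satisfying \eqref{eq:class}.
\end{definition}

For fixed $M$ we have $1\le\pre\le M$, so this is absolute error up to
constants. Our upper bound also holds under the following alternative to
Gaussianity.

\begin{definition}[Condition (L)]
$X_s=\sum_{a\in\mathbb Z}\beta_{s-a}\varepsilon_a$, where $\beta\in\ell^2$ and
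the $\varepsilon_a$ are centred, uncorrelated and of unit variance. For some
$K\ge1$ and every $b\ge3$, their joint cumulants satisfy
\[
  \sup_{a_1}\sum_{a_2,\dots,a_b}
  |\operatorname{cum}(\varepsilon_{a_1},\dots,\varepsilon_{a_b})|\le(Kb)^{Kb}.
\]
\end{definition}

Independent innovations with uniformly subexponential tails satisfy (L). No
rate of decay is asked of $\beta$.

\begin{example}[A long autoregression]
Let $X_s=\phi_1X_{s-1}+\dots+\phi_pX_{s-p}+e_s$ be causal, with $p<t$ and
martingale-difference innovations. The two projections are then conditional
means, and $D_t=\phi_1e_t$. For i.i.d.\ innovations,
Definition~\ref{def:scale} again gives the conditional scale of
\citep{foochang}. For conditionally heteroskedastic innovations it gives the
root mean square of that scale. The order $p$ may be almost as large as $T$.
\end{example}

Throughout, $c$ and $C$ denote positive constants that may change from line to
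line. They are absolute for Gaussian data and depend only on $K$ under (L).

\section{Estimators and Their Limits}
\label{sec:estimators}

\subsection{The revision cannot be learned}

\begin{theorem}[A floor for every fitted revision]
\label{thm:revision}
Let $4\le t<T$. For every statistic $\hat D_t$ of $X_1,\dots,X_T$ there is a
Gaussian process satisfying \eqref{eq:class} with $M=2$ for which
$\E(\hat D_t-D_t)^2\ge ct/T$.
\end{theorem}

The error bound of \citep[Lemma~3.1]{foochang} contains the errors of two
fitted forecasts, whose difference is $\hat D_t-D_t$. When $t$ is proportional
to $T$, no choice of predictor makes those terms uniformly small in mean
square.

\subsection{Its scale can be learned}

\begin{theorem}[Recovery from one path]
\label{thm:main}
Let $t\ge2$ and $r=T-t\ge3$. There is an estimator, depending only on the data
and on $(t,M)$, such that for every process that satisfies \eqref{eq:class} and
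is Gaussian or satisfies \emph{(L)},
\begin{equation}
  \E\mathcal L_t\le C\exp\Big\{-\frac{c\log r}{\sqrt M\,\log\log r}\Big\}.
  \label{eq:main}
\end{equation}
The same bound holds for estimators of $\log\post$ and of $\mathcal J_t$, under
absolute error truncated at one.
\end{theorem}

\subsection{A limit for all estimators}

\begin{theorem}[Lower bounds]
\label{thm:lower}
Let $4\le t<T$ and $M\ge2$.

\emph{(i)} $\Risk(T,t,M)\ge c\,(T-t)^{-1/2}$.

\emph{(ii)} If $t\ge T/10$, then
$\Risk(T,t,M)\ge c\exp\{-C\log T/\sqrt M\}$.
\end{theorem}

\begin{corollary}[Two thresholds]
\label{cor:thresholds}
Let $T\to\infty$ and $4\le t=t_T<T$.

\emph{(i) Length of history.} For fixed $M$, $\Risk(T,t,M)\to0$ if and only if
$T-t\to\infty$.

\emph{(ii) Conditioning.} Let $T/10\le t\le T-\sqrt T$. Then
$\Risk(T,t,M_T)\to0$ if $M_T=o\{(\log T/\log\log T)^2\}$. The risk stays
bounded away from zero if $\liminf M_T/\log^2T>0$.
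\end{corollary}

Both parts follow by comparing Theorems~\ref{thm:main} and~\ref{thm:lower}. The
whole trajectory is also recovered: the average loss
$T^{-1}\sum_{t=2}^{T-1}\mathcal L_t$ obeys \eqref{eq:main} with $r$ replaced by
$T$. To see this, bound the last $\sqrt T$ losses by one and apply the theorem
to the others.

\begin{remark}[What is hard to learn]
In Theorem~\ref{thm:lower}(ii), the two competing processes differ only in the
variance of a random level added to the whole path. One path carries a bounded
amount of information about that variance. For a suitable background
covariance, doubling it changes $\It^2$ by at least $cT^{-C/\sqrt M}\pre$.
\end{remark}

\subsection{The factorization estimator}
\label{sec:construction}

In this subsection and Appendix~\ref{app:upper}, divide the data by $\sqrt M$,
so that $M^{-1}I\preceq\Sigma_T\preceq I$. For a sequence $u$, put
$\check u(x)=\sum_su_se^{\ii sx}$.

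\paragraph{Products from one path.}
The Fej\'er--Riesz theorem \citep{grenander} states that an even nonnegative
trigonometric polynomial of degree less than $T$ equals $|\check u|^2$ for some
$u\in\mathbb R^T$. Given such polynomials $\ell_1,\dots,\ell_j$, choose for each
$S\subseteq\{1,\dots,j\}$ a vector $u_S$ with
$|\check u_S|^2=\sum_{a\in S}\ell_a$. Set
\begin{equation}
  U(\ell_1,\dots,\ell_j)=\frac1{j!\,(2j-1)!!}
  \sum_S(-1)^{j-|S|}\langle u_S,X\rangle^{2j}.
  \label{eq:U}
\end{equation}

\begin{lemma}[Unbiased products]
\label{lem:product}
For every stationary Gaussian process,
$\E U(\ell_1,\dots,\ell_j)=\prod_a\int\ell_a\,d\mu$.
\end{lemma}

\begin{proof}
Put $\theta_a=\int\ell_a\,d\mu$. The variable $\langle u_S,X\rangle$ has variance
$\sum_{a\in S}\theta_a$, so its $2j$th moment is
$(2j-1)!!\,(\sum_{a\in S}\theta_a)^j$. By inclusion--exclusion,
$\sum_S(-1)^{j-|S|}(\sum_{a\in S}\theta_a)^j=j!\prod_a\theta_a$.
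\end{proof}

Adding variances ordinarily requires independent summands. Under stationarity,
a sum of variances of linear filters is the variance of one filter of the same
length.

\paragraph{Products of autocovariances.}
We apply \eqref{eq:U} to polynomials concentrated near single frequencies. For
integers $L\ge1$ and $H$, let $\Lambda_{L,H}(h)=(1-|h-H|/L)_+$. Then
$F_L=\check\Lambda_{L,0}$ is the Fej\'er kernel.

\begin{lemma}[A lag window]
\label{lem:window}
Let $2\le L\le T/4$ and $R\ge L$ be integers. There is a function
$\varphi=\sum_ic_i\Lambda_{L_i,H_i}$, with $L_i\ge L$, $|H_i|+L_i\le T$ and
$\sum_i|c_i|\le C\log R$, that equals one on
\[
  \mathcal H_{L,R}=\{h:|h|\le T/2\}\cup\{h:L\le T-|h|\le R\}.
\]
\end{lemma}

\begin{proof}
For $P=2^JL$ with $J\ge0$, put
$p_P=\Lambda_{P,P}+\frac12\sum_{0\le i<J}\Lambda_{2^iL,2^iL}$. This function
vanishes outside $(0,2P)$. Evaluation at its knots shows that $p_P(y)=1$ on
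$[L,P]$ and $p_P(y)=2-y/P$ on $[P,2P]$. Among numbers of the form $2^JL$, let
$P^*$ be the largest not exceeding $T/4$, and let $P$ be the smallest that is at
least $\min(R,P^*)$. Define
\[
  \varphi(h)=p_P(T-h)+p_P(T+h)
  +\frac{(T-P^*-|h|)_+-(T-2P^*-|h|)_+}{P^*}.
\]
The last term combines two triangles with coefficients at most $8$. If $P=P^*$,
then $\varphi=1$ on $|h|\le T-L$. Otherwise $R\le P\le P^*/2$, the three terms
have disjoint supports, and again $\varphi=1$ on $\mathcal H_{L,R}$.
\end{proof}

Let $\G$ be the group of $4T$ equally spaced frequencies on the circle.
Integrals over $\G$ and its powers denote averages. For $\lambda=(i,\zeta)$ with
$\zeta^4=1$, put $c_\lambda=c_i\bar\zeta$ and
\[
  a_\lambda(x)=\tfrac12F_{L_i}(x)\{1+\operatorname{Re}(\zeta e^{\ii H_ix})\},
  \qquad
  \ell_{\lambda,\omega}(x)=\tfrac12\{a_\lambda(x-\omega)+a_\lambda(-x-\omega)\}.
\]
Each $\ell_{\lambda,\omega}$ is even and nonnegative, with degree less than $T$
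and mean at most one. Since
$\sum_\zeta\bar\zeta a_{(i,\zeta)}(x)=e^{\ii H_ix}F_{L_i}(x)$ and $\mu$ is
symmetric,
\begin{equation}
  g(\omega):=\sum_h\varphi(h)\gamma_he^{-\ii h\omega}
  =\sum_\lambda c_\lambda\int\ell_{\lambda,\omega}\,d\mu .
  \label{eq:g}
\end{equation}
For $\omega\in\G^j$ and $h\in\mathbb Z^j$, define
\begin{equation}
  W(\omega)=\sum_{\lambda_1,\dots,\lambda_j}c_{\lambda_1}\cdots c_{\lambda_j}\,
  U(\ell_{\lambda_1,\omega_1},\dots,\ell_{\lambda_j,\omega_j}),
  \qquad
  \hat\Gamma_{L,R}(h)=\int W(\omega)e^{\ii h\cdot\omega}\,d\omega .
  \label{eq:W}
\end{equation}
Write $\widetilde W(\omega)=W(\omega)-\prod_ag(\omega_a)$. If every $h_a$ lies in
$\mathcal H_{L,R}$, Fourier inversion gives
\begin{equation}
  \hat\Gamma_{L,R}(h)-\gamma_{h_1}\cdots\gamma_{h_j}
  =\int\widetilde W(\omega)e^{\ii h\cdot\omega}\,d\omega .
  \label{eq:Gammaerror}
\end{equation}
For Gaussian data the right side has mean zero, by Lemma~\ref{lem:product}.

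\paragraph{Powers of the covariance matrix.}
Let $r\ge8$ and fix $s_0,s_k\in\{0,1\}$. We need to estimate
\[
  m_k=(\Sigma_{t+1}^k)_{s_0s_k}
  =\sum_{0\le s_1,\dots,s_{k-1}\le t}\ \prod_{a=1}^k\gamma_{h_a},
  \qquad h_a=s_{a-1}-s_a .
\]
View each term as a path with vertices $0,\dots,k$, in which edge $a$ joins
vertices $a-1$ and $a$. Lags close to $t$ are observed least often, and they
arise only between opposite ends of $[0,t]$. We therefore sort positions by
their distance $d(s)=\min(|s|,|t-s|)$ from the ends.

Let $\rho\ge4$ be the largest even integer not exceeding $r/2$. Put
$R_n=\rho^{(n+1)^2}$ for $n\ge-1$, and $\eta(y)=\min\{1,(y-1)_+\}$. Define
\[
  Q_0=\one_{[0,t]},\qquad
  Q_n(s)=\eta(s/R_n)\,\eta((t-s)/R_n)\quad(n\ge1),\qquad
  \chi_n=Q_n-Q_{n+1}.
\]
Only finitely many $\chi_n$ are nonzero, and they sum to $\one_{[0,t]}$. On the
support of $\chi_n$ we have $d(s)\le2R_{n+1}$, and also $d(s)\ge R_n$ if
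$n\ge1$.

An \emph{assignment} gives each vertex $a$ a level $n_a\ge0$, with $n_0=n_k=0$
and $\chi_{n_a}\not\equiv0$. The level of an edge is the larger level of its two
vertices. Split the set $\{n_0,\dots,n_k\}$ into maximal \emph{runs} $[m,n]$ of
consecutive integers. Each edge belongs to the run containing its level. Our
estimator of $m_k$ is
\begin{equation}
  \hat m_k=\sum_{\text{assignments}}\ \sum_{s_1,\dots,s_{k-1}}\
  \prod_{a=1}^{k-1}\chi_{n_a}(s_a)\prod_{\text{runs }[m,n]}
  \hat\Gamma_{R_m/2,\,5R_{n+1}}\big(h_a:\ a\text{ an edge of the run}\big).
  \label{eq:mhat}
\end{equation}
A run without edges contributes the factor one.

Identity \eqref{eq:Gammaerror} applies to every factor in \eqref{eq:mhat}.
First, $R_m/2\le T/4$, because $2R_0\le r$, and $2R_m\le t$ when $m\ge1$. Second,
an edge of the run $[m,n]$ has $T-|h_a|\ge R_m$. Third, if its two positions
have the same nearest end of $[0,t]$, then $|h_a|\le T/2$. Otherwise
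$T-|h_a|\le r+4R_{n+1}\le5R_{n+1}$.

\begin{proposition}[A moment bound free of $t$]
\label{prop:moment}
If $\Sigma_T\preceq I$ and the process is Gaussian or satisfies \emph{(L)}, then
for all $k\ge1$ and $r\ge8$,
\[
  \E|\hat m_k-m_k|\le(Ck\log r)^{Ck}\,r^{-1/2}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:upper}. Within a run, averaging over
frequency reduces the noise. The gap beneath a run prevents the lower runs from
undoing this averaging. The higher runs are summed exactly into a bounded
operator, which is why the number of levels does not enter the bound.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The losses are at most one, so we may assume that $r$ exceeds a large constant.
Let $\mathsf T_{k+1}$ be the Chebyshev polynomial, and define
$q(x)=\sum_{j=0}^kq_jx^j$ by
\[
  1-xq(x)=\mathsf T_{k+1}\Big(\frac{M+1-2Mx}{M-1}\Big)\Big/\,
          \mathsf T_{k+1}\Big(\frac{M+1}{M-1}\Big).
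\]
On $[1/M,1]$ we have
$|1-xq(x)|\le2\{(\sqrt M-1)/(\sqrt M+1)\}^{k+1}\le2e^{-2k/\sqrt M}$. The roots
of $1-xq(x)$ are positive, so its coefficients alternate in sign. Evaluation at
$x=-1$ gives $\sum_j|q_j|\le\mathsf T_{k+1}(7)\le14^{k+1}$.

Form the $2\times2$ matrix with entries $\sum_jq_j\hat m_j$, indexed by the two
end positions, where $\hat m_0$ is the known entry of the identity. Let
$\hat\Omega$ be its real symmetric part, and put
$\Delta=\lVert\Omega^{-1/2}\hat\Omega\,\Omega^{-1/2}-I\rVert$. In the
positive-semidefinite order, the upper-left block of $q(\Sigma_{t+1})$ lies
between $(1\pm2e^{-2k/\sqrt M})\Omega$. Also $\Omega\succeq I$. Hence
Proposition~\ref{prop:moment} gives
\begin{equation}
  \E\Delta\le2e^{-2k/\sqrt M}+(Ck\log r)^{Ck}r^{-1/2}.
  \label{eq:tradeoff}
\end{equation}
Take $k=\lfloor c\log r/\log\log r\rfloor$ with $c$ small enough that the last
term is at most $r^{-1/4}$.

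Estimate $\pre$ and $\post$ by substituting $\hat\Omega$ in \eqref{eq:omega},
using $I$ instead if $\hat\Omega$ is not positive definite. When $\Delta\le1/2$,
both estimates have relative error at most $2\Delta$, and their logarithms have
error at most $2\Delta$. Each truncated loss in the theorem is therefore at most
$4\Delta$, whatever the value of $\Delta$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\emph{Stationarity is a further route to identification.} The estimator uses no
replications, no averaging of fitted revisions, and no parametric fit. It is
uniformly consistent in a range where, by Theorem~\ref{thm:revision}, the
revisions cannot be reconstructed. Like the state-space fit in
\citep{foochang}, it is retrospective, since it uses the $r$ observations after
time $t$.

\emph{Accuracy determines the degree.} By \eqref{eq:tradeoff}, error $\epsilon$
is reached with degree $k=O(\sqrt M\log(1/\epsilon))$ and
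$r=\exp\{O(k\log k)\}$ extra observations. Direct evaluation of \eqref{eq:mhat}
takes $T^{O(k)}$ arithmetic operations and spectral factorizations. The
constants are large, and we make no claim about performance at ordinary sample
sizes.

\paragraph{What remains open.}
The threshold $T-t\to\infty$ is exact, but the rate is not. For
$T/10\le t\le T-\sqrt T$, the exponents in our bounds differ by a factor of order
$\log\log T$, and we do not know whether a polynomial rate is attainable for
fixed $M$. For much smaller $T-t$, or for $t\ll T$, the gap can be wider. The
lower bound (ii) is proved for the eigenvalue class \eqref{eq:class}, which is
larger than the class of spectral densities in $[1,M]$. Finally, our target is
nonrandom. Tracking a scale driven by stochastic volatility or latent regimes
is a different problem, and the latent-state minimax question of
\citep{foochang} is not addressed here.

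\section{Conclusion}
\label{sec:conclusion}

For a well-conditioned stationary Gaussian sequence, learning the revision
based on $t$ past values requires a record much longer than $t$. Learning its
scale, or the risk of the best forecast, requires only a diverging number of
observations beyond $t$. At proportional lags this remains possible up to a
condition number of $(\log T)^{2+o(1)}$, beyond which no estimator succeeds.

\appendix

\section{Proof of the Moment Bound}
\label{app:upper}

Write $|x|$ for the distance to zero on the circle. For $A\ge2$, comparison with
a harmonic sum shows that
\begin{equation}
  \text{the average of }\min(A,T,1/|x|)\text{ is at most }C\log A,
  \label{eq:harmonic}
\end{equation}
whether it is taken over the circle or over a translate of $\G$. Splitting a
linear form into $p$ blocks and applying Cauchy--Schwarz gives
\begin{equation}
  \norm{\Sigma_{pn}}\le p\norm{\Sigma_n}.
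  \label{eq:blocks}
\end{equation}

\subsection{Averaging over frequency}

\begin{lemma}
\label{lem:field}
Under the assumptions of Proposition~\ref{prop:moment}, the field
\eqref{eq:W} has the following properties at every $\omega\in\G^j$.

\emph{(a)} $\norm{W(\omega)}_{L^q}\le(Cjq\log R)^{Cj}$ for each integer $q\ge1$.

\emph{(b)} For each deterministic $\kappa:\G\to\mathbb C$ with $|\kappa|\le1$,
\[
  \Big\lVert\int\kappa(\nu)\widetilde W(\omega+\nu\one)\,d\nu\Big\rVert_{L^2}
  \le(Cj\log R)^{Cj}L^{-1/2}.
\]
\end{lemma}

\begin{proof}
Fix $\lambda_1,\dots,\lambda_j$ and $S$. Let $u_\nu$ be the chosen factor of
$\sum_{a\in S}\ell_{\lambda_a,\omega_a+\nu}$, and put
\[
  Y_\nu=\langle u_\nu,X\rangle,\qquad
  Z_\nu=Y_\nu^{2j}-(2j-1)!!\,(\Var Y_\nu)^j.
\]
Then $\Var Y_\nu\le\norm{u_\nu}^2\le j$. The value $W(\omega+\nu\one)$ is a
combination of the variables $Y_\nu^{2j}$, with coefficients that do not depend
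on $\nu$ and have total modulus at most $(C\log R)^j$. By \eqref{eq:g} and the
inclusion--exclusion identity in Lemma~\ref{lem:product},
$\widetilde W(\omega+\nu\one)$ is the same combination of the $Z_\nu$. It
suffices to treat one term.

Under (L), write $Y_\nu=\sum_av_{\nu,a}\varepsilon_a$ and put
$\vartheta_\nu=\sup_a|v_{\nu,a}|\le\sqrt j$. For Gaussian data put
$\vartheta_\nu=0$. Let $\vartheta=\max(\vartheta_\nu,\vartheta_{\nu'})$. A joint
cumulant of order $b\ge3$ of $Y_\nu$ and $Y_{\nu'}$ has modulus at most
$(Kb)^{Kb}j\vartheta^{b-2}$. This follows by bounding $b-2$ coefficients by
$\vartheta$, and the product of the other two by the mean of their squares.

A moment of order $p$ is a sum, over at most $p^p$ partitions without
singletons, of products of cumulants. Thus $\E Y_\nu^p\le(Cp)^{Cp}j^{p/2}$ for
even $p$, which proves (a). If $p$ is even and the partition is not a pairing,
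the sum of $b-2$ over its block sizes $b$ is even and positive. So mixed moments
of even order at most $4j$ differ from their Gaussian values by at most
$(Cj)^{Cj}\vartheta^2$. In the Gaussian value of $\E Z_\nu Z_{\nu'}$, every
surviving pairing contains a factor $\Cov(Y_\nu,Y_{\nu'})$. Therefore
\begin{equation}
  |\E Z_\nu Z_{\nu'}|\le(Cj)^{Cj}
  \{|\Cov(Y_\nu,Y_{\nu'})|+\vartheta_\nu^2+\vartheta_{\nu'}^2\}.
  \label{eq:ZZ}
\end{equation}

We have $|\check u_\nu|\le\sum_a\ell_{\lambda_a,\omega_a+\nu}^{1/2}$, and
$a_\lambda(x)^{1/2}\le F_{L_i}(x)^{1/2}\le L_i^{-1/2}\min(L_i,\pi/|x|)$. Put
$\delta=CjL^{-1/2}\log L$. By \eqref{eq:harmonic}, the average of
$|\check u_\nu(x)|$ is at most $\delta$, both over $x$ for fixed $\nu$ and over
$\nu$ for fixed $x$. Since $\mu$ has mass $\gamma_0\le1$,
\[
  \iint|\Cov(Y_\nu,Y_{\nu'})|\,d\nu\,d\nu'
  \le\int\Big(\int|\check u_\nu(x)|\,d\nu\Big)^2\mu(dx)\le\delta^2.
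\]
Under (L) we have $\mu(dx)=|\check\beta(x)|^2dx/2\pi$ and
$|\check v_\nu|=|\check u_\nu||\check\beta|$. Hence
\[
  \vartheta_\nu^2
  \le\Big(\int|\check u_\nu||\check\beta|\frac{dx}{2\pi}\Big)^2
  \le\delta\int|\check u_\nu|\,d\mu,
\]
and so $\int\vartheta_\nu^2\,d\nu\le\delta^2$. Averaging \eqref{eq:ZZ} over $\nu$
and $\nu'$ proves (b), because $L\le R$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:moment}}

\paragraph{Step 1: isolate one run.}
Replacing each $\hat\Gamma$ in \eqref{eq:mhat} by the product of autocovariances
that it estimates gives $m_k$. For each assignment, telescope the difference of
the two products over its runs. In the term for the run $[m,n]$, lower runs
carry their estimates, the run $[m,n]$ carries the error \eqref{eq:Gammaerror},
and higher runs carry true autocovariances. The term vanishes if $[m,n]$ has no
edges.

Call a vertex \emph{high} if its level exceeds $n$, and hence is at least $n+2$.
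A \emph{pattern} records which vertices are high and the levels of all the
others. Since $n\le m+k$, there are at most $(m+k+2)^k$ patterns for a given
$m$. Within a pattern, the high vertices range freely over the levels
$\ge n+2$. Their levels do not affect any estimated factor. Summing over these
levels therefore gives each high vertex the weight $Q=Q_{n+2}$. Let $\Xi$ be
the resulting contribution of one pattern to $\hat m_k-m_k$.

\paragraph{Step 2: sum the high vertices.}
A maximal string of $q-1$ high vertices, between positions $s$ and $s'$,
contributes the $(s,s')$ entry of $\Sigma Q\Sigma\cdots Q\Sigma$. Here there are
$q$ factors $\Sigma=(\gamma_{i-j})_{i,j\in\mathbb Z}$, and functions act as
diagonal matrices. We may assume $Q\not\equiv0$, so that $t>2R_{n+2}$.

Put $R'=2R_{n+1}$ and $b(s)=1-\eta(d(s)/R')$. Then $b=1$ at every position
available to a vertex that is not high. We may thus use instead the matrix
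\[
  A=b\,\Sigma Q\Sigma\cdots Q\Sigma\,b .
\]
Its $q+1$ diagonal factors take values in $[0,1]$ and have Lipschitz constant at
most $1/R'$. They and their unit shifts are supported in one interval of $2T$
integers, on which $\Sigma$ has norm at most $2$ by \eqref{eq:blocks}. Let
$A^+(s,s')=A(s+1,s'+1)$. Since $\Sigma$ is Toeplitz, $A^+$ is obtained by
shifting each diagonal factor. Consequently
\[
  \norm A\le2^q,\qquad\lVert A^+-A\rVert\le(q+1)2^q/R'.
\]
Both $A$ and $A^+-A$ have at most $CR'$ nonzero rows and columns. Define
$G(\alpha,\alpha')=\sum_{s,s'}A(s,s')e^{-\ii s\alpha+\ii s'\alpha'}$. The same
transform of $A^+-A$ is $(e^{\ii(\alpha-\alpha')}-1)G$. It follows that
\begin{equation}
  A(s,s')=\iint_{\G^2}G(\alpha,\alpha')e^{\ii s\alpha-\ii s'\alpha'}
  d\alpha\,d\alpha',
  \qquad
  |G(\alpha,\alpha')|\le C^q\min(R',1/|\alpha-\alpha'|),
  \label{eq:bridge}
\end{equation}
where the inversion formula holds for $0\le s,s'\le t$.

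\paragraph{Step 3: pass to frequencies.}
Give each edge without a high vertex a frequency $\omega_a\in\G$. By
\eqref{eq:W} and \eqref{eq:Gammaerror},
\[
  \Xi=\int\mathcal K(\omega)\,W_-(\omega)\,\widetilde W(\omega)\,d\omega .
\]
Here $\widetilde W$ is the error field of the run $[m,n]$ and $W_-$ is the
product of the fields of the lower runs. Each field depends on the frequencies
of its own edges. The deterministic kernel $\mathcal K$ is the sum, over the
positions of the remaining interior vertices, of the product of the weights
$\chi_{n_a}(s_a)$, the entries $A(s,s')$, and the factors $e^{\ii h_a\omega_a}$.

Insert \eqref{eq:bridge} and sum over the positions. Each remaining interior
vertex produces $\check\chi_{n_a}$, evaluated at the difference of the two
frequencies adjacent to it. The two end vertices produce factors of modulus
one. Each $\chi_{n_a}$ has total variation at most $4$ and is supported on at
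most $C\min(R_{n+1},T)$ points. Hence
$|\check\chi_{n_a}(x)|\le C\min(R_{n+1},T,1/|x|)$.

Now replace every $\check\chi$ and every $G$ by its bound. The result is a
product of functions of successive differences along a chain of frequencies.
Averaging over the variables $\alpha,\alpha'$ gives a majorant
$\mathcal K^*\ge|\mathcal K|$. By \eqref{eq:harmonic}, it satisfies
\begin{equation}
  \mathcal K^*(\omega+\nu\one)=\mathcal K^*(\omega)\quad(\nu\in\G),\qquad
  \int\mathcal K^*(\omega)\,d\omega\le(C\log R_{n+1})^{2k}.
  \label{eq:Kstar}
\end{equation}

\paragraph{Step 4: use the gap beneath the run.}
Both vertices of an edge in a lower run have level at most $m-2$. Its lag is
therefore within $4R_{m-1}$ of $0$, $t$ or $-t$. The sum of all these lags lies,
modulo $4T$, in a fixed set $\mathcal S$ with $|\mathcal S|\le Ck^2R_{m-1}$. If
there are no such edges, take $W_-=1$ and $\mathcal S=\{0\}$.

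For $p$ modulo $4T$, put
$w_p(\omega)=\int W_-(\omega+\nu\one)e^{\ii p\nu}d\nu$. Then
\[
  W_-=\sum_pw_p,\qquad
  w_p(\omega+\nu\one)=e^{-\ii p\nu}w_p(\omega),\qquad
  \sum_p|w_p(\omega)|^2=\int|W_-(\omega+\nu\one)|^2d\nu .
\]
The integral of $w_pe^{\ii h\cdot\omega}$ over the lower frequencies vanishes
unless the lower lags sum to $p$. So only $p\in\mathcal S$ contribute to $\Xi$.
Averaging over a common shift of all the frequencies gives
\[
  \Xi=\int\sum_{p\in\mathcal S}w_p(\omega)
  \Big\{\int\mathcal K(\omega+\nu\one)e^{-\ii p\nu}\,
  \widetilde W(\omega+\nu\one)\,d\nu\Big\}d\omega .
\]
By Lemma~\ref{lem:field}(b) and \eqref{eq:Kstar}, the expression in braces has
$L^2$ norm at most $\mathcal K^*(\omega)(Ck\log R_{n+1})^{Ck}R_m^{-1/2}$. By
Lemma~\ref{lem:field}(a) with $q=2k$ and H\"older's inequality,
$\norm{W_-(\omega)}_{L^2}\le(Ck\log R_{n+1})^{Ck}$. Apply Cauchy--Schwarz jointly
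to the sum over $p$ and the expectation. No independence between runs is needed,
and we obtain
\[
  \E|\Xi|\le(Ck\log R_{n+1})^{Ck}(R_{m-1}/R_m)^{1/2}.
\]

\paragraph{Step 5: sum over patterns.}
We have $(R_{m-1}/R_m)^{1/2}=\rho^{-m-1/2}$ and
$\log R_{n+1}\le(m+k+2)^2\log r$. Since $\rho\ge\max(4,r/4)$,
\[
  \E|\hat m_k-m_k|\le(Ck\log r)^{Ck}r^{-1/2}\sum_{m\ge0}(m+k+2)^{Ck}4^{-m}.
\]
The last sum is at most $(Ck)^{Ck}$, with a larger $C$. \qed

\section{Proofs of the Lower Bounds}
\label{app:lower}

We use Le Cam's two-point inequality \citep{tsybakov} in the following form.
Suppose two admissible laws of $X$ have Kullback--Leibler divergence at most
$1/2$. Suppose also that their values of $\It^2$ differ by at least $\epsilon$
times the larger value of $\pre$, where $\epsilon\le1$. Then
$\Risk\ge\epsilon/8$.

\subsection{Proof of Theorem~\ref{thm:revision}}

We use the integration by parts behind the van Trees inequality \citep{gill},
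in a direction that depends on the data. Put $\kappa=1/20$,
$L=\lfloor(t-1)/2\rfloor$, and
\[
  b_j(h)=\frac\kappa L\,\Lambda_{L,L+1}(h)\cos\frac{2\pi j(h-L-1)}L,
  \qquad j=1,\dots,L.
\]
These filters are supported on $2\le h\le t-1$. The identity
$\sum_jF_L(x-2\pi j/L)=L$ gives $\sum_j|\check b_j(x)|\le\kappa$. The sequence
$\Lambda_{L,0}^2$ is positive definite, so
$\norm{b_j}^2\ge\frac12(\kappa/L)^2\sum_h\Lambda_{L,0}(h)^2\ge c/L$.

For $\xi\in[-1,1]^L$, consider the causal Gaussian autoregression
\[
  X_s=\kappa X_{s-1}+\sum_j\xi_j\sum_hb_j(h)X_{s-h}+e_s,
  \qquad\Var e_s=\sqrt2 .
\]
Its autoregressive polynomial has modulus in $[0.9,1.1]$ on the closed unit
disc, so its spectral density lies in $[1,2]$. With $Z_j=\sum_hb_j(h)X_{t-h}$,
\[
  D_t=\kappa\Big(X_t-\kappa X_{t-1}-\sum_j\xi_jZ_j\Big).
\]
Give the $\xi_j$ independent priors with density $\cos^2(\pi\xi_j/2)$, and let
$p(\xi,X)$ be the joint density. Put
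$\partial=\sum_j\operatorname{sgn}(Z_j)\,\partial/\partial\xi_j$. For fixed $X$
this operator has constant coefficients, and $p$ and its gradient vanish on the
boundary of the cube. Integration by parts in $\xi$ gives
\[
  \E[(\hat D_t-D_t)\,\partial\log p]=\E\,\partial D_t=-\kappa\sum_j\E|Z_j|,
  \qquad
  \E(\partial\log p)^2=-\E\,\partial^2\log p .
\]
Given $\xi$, the variable $Z_j$ is Gaussian with variance at least $c/L$. Thus
$\sum_j\E|Z_j|\ge c\sqrt L$.

Because $\sum_j|\check b_j|\le\kappa$, the first two $\partial$-derivatives of
the spectral density are uniformly bounded. Hence $\norm{\partial\Sigma_T}$ and
$\lVert\partial^2\Sigma_T\rVert$ are at most $C$. The second derivative of the
Gaussian log-likelihood is then at most $C(T+\norm X^2)$ in modulus. The prior
contributes $\pi^2L$, so $\E(\partial\log p)^2\le CT$. Cauchy--Schwarz now shows
that the Bayes risk is at least $cL/T$. \qed

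\subsection{Proof of Theorem~\ref{thm:lower}(i)}

Let $\kappa=1/20$ and $0\le\theta\le\kappa$. Take the Gaussian process with
variance $\sqrt2$ whose partial autocorrelations are $\kappa$ at lag $1$,
$\theta$ at lag $t-1$, and zero elsewhere. By the Durbin--Levinson recursion
\citep{brockwell}, it has autoregressive polynomial
\[
  1-\kappa z+\kappa\theta z^{t-2}-\theta z^{t-1}
\]
and innovation variance $v_\theta=\sqrt2(1-\kappa^2)(1-\theta^2)$. Its spectral
density lies in $[1,2]$, and $\It^2=\kappa^2v_\theta$.

The law of $X_1,\dots,X_{t-1}$ does not depend on $\theta$. By the chain rule,
each of the remaining $r+1$ observations contributes at most
$C(\theta-\theta')^2$ to the divergence between two such processes. Take
$\theta=\kappa$ and $\theta'=\kappa-cr^{-1/2}$ with $c$ small, and apply the
two-point inequality. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(ii)}

For $M<84$ the claim follows from part (i). Otherwise put $\delta=42/M\le1/2$,
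$\lambda=1-\delta$, $n=t-1$ and $N=2n+1$. We write $\asymp$ for equality up to
absolute factors.

\paragraph{Step 1: a Toeplitz matrix with an explicit top eigenvector.}
For $0\le i,j\le n$, let
\[
  B_{ij}=\frac1{N\cos\{\pi(i-j)/N\}}
  =\frac1N\sum_{l=0}^{2n}(-1)^le^{\ii(i-j)\omega_l},
  \qquad\omega_l=\frac{\pi(2l+1)}N .
\]
The second expression is a geometric sum. The first shows that
\begin{equation}
  B_{ij}\ge\frac1N,\qquad
  B_{i,n-j}=\frac1{N\sin\{\pi(i+j+\frac12)/N\}}\ge\frac1{\pi(i+j+\frac12)}.
  \label{eq:Bentries}
\end{equation}
We have $z^\top Bz=N^{-1}\sum_l(-1)^l|\check z(\omega_l)|^2$ and
$\norm z^2=N^{-1}\sum_l|\check z(\omega_l)|^2$. So $\norm B\le1$, and
$B\psi=\psi$ whenever $\check\psi$ vanishes at the $n$ nodes with odd $l$. Such a
vector is given by
\[
  \check\psi(x)=\prod_{m=0}^{n-1}
  \big(1+e^{2\pi\ii(2m-n+1)/N}e^{\ii x}\big).
\]
Put $s_m=\sin(\pi m/N)$. The Gaussian binomial theorem gives
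\[
  \psi_j=\prod_{m=1}^j\frac{s_{2(n-m+1)}}{s_{2m}}
  =\prod_{m=1}^j\frac{s_{2m-1}}{s_{2m}}>0,\qquad\psi_j=\psi_{n-j}.
\]
The ratio $s_m/s_{m+1}$ increases with $m$, by log-concavity of the sine.
Comparing each factor with its neighbours yields
$s_1^2/(s_2s_{2j})\le\psi_j^2\le s_1/s_{2j+1}$ for $1\le j\le n/2$. Therefore
\begin{equation}
  \psi_0=1,\qquad\psi_j^2\asymp\frac1{j+1}\quad(0\le j\le n/2),\qquad
  \norm\psi^2\le C\log n .
  \label{eq:psi}
\end{equation}

\paragraph{Step 2: a Harnack inequality.}
Suppose $z$ has positive entries, $z_j=z_{n-j}$, and $z\ge\lambda Bz$ entrywise.
We claim that
\begin{equation}
  c\,n^{-C\sqrt\delta}\le\frac{\sqrt n\,z_0}{\sum_jz_j}\le C\,n^{C\sqrt\delta}.
  \label{eq:harnack}
\end{equation}
Put $f_j=\log(z_j/\psi_j)$. Multiply the $i$th inequality by $\psi_i^2/z_i$, sum
over $i$, and symmetrize. This gives
\[
  \lambda^{-1}\norm\psi^2\ge\sum_{i,j}\psi_iB_{ij}\psi_j\cosh(f_i-f_j)
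  \ge\norm\psi^2+\tfrac12\sum_{i,j}\psi_iB_{ij}\psi_j(f_i-f_j)^2 .
\]
The last sum is thus at most $C\delta\log n$. By the symmetry of $z$ and $\psi$,
we may replace $B_{ij}$ in it by $B_{i,n-j}$.

Let $J_m=\{j:2^m\le j+1<2^{m+1}\}$, and let $m^*$ be the last index with
$J_{m^*}\subset[0,n/2]$. Write $\bar f_m$ for the average of $f$ on $J_m$. For
$m<m^*$, $i\in J_m$ and $j\in J_{m+1}$, relations \eqref{eq:Bentries} and
\eqref{eq:psi} give $\psi_iB_{i,n-j}\psi_j\ge c4^{-m}$. Jensen's inequality and
then Cauchy--Schwarz give
\[
  \sum_{m<m^*}(\bar f_m-\bar f_{m+1})^2\le C\delta\log n,
  \qquad|\bar f_0-\bar f_{m^*}|\le C\sqrt\delta\log n .
\]
Here $\bar f_0=\log z_0$. The block $J_{m^*}$ has size of order $n$, and
$\psi_j\asymp n^{-1/2}$ on it. The geometric mean of $z$ on this block is at most
$Cn^{-1}\sum_jz_j$. It is also at least $\min_jz_j\ge\lambda N^{-1}\sum_jz_j$, by
\eqref{eq:Bentries}. Hence $\exp\bar f_{m^*}\asymp n^{-1/2}\sum_jz_j$, which
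proves \eqref{eq:harnack}.

\paragraph{Step 3: sensitivity to a level.}
Let $A=I-\lambda B$, so that $\delta I\preceq A\preceq2I$. Its inverse
$\sum_p\lambda^pB^p$ has positive entries. Put
\[
  x=A^{-1}e_0,\qquad y=A^{-1}\one,\qquad S=\one^\top A^{-1}\one\ge t/2,
  \qquad\varrho=\frac{y_0^2}{x_0S}\le1 .
\]
Note that $\sum_jx_j=y_0$. Apply \eqref{eq:harnack} to $z=y$ and to
$z_j=x_j+x_{n-j}$. These choices give, respectively,
$y_0/S\ge cn^{-1/2-C\sqrt\delta}$ and $y_0/x_0\ge cn^{1/2-C\sqrt\delta}$. Their
product is
\begin{equation}  \varrho\ge c\,n^{-C\sqrt\delta}\ge c\,T^{-C/\sqrt M}.
  \label{eq:varrho}
\end{equation}

We also need bounds on $\phi=-x_1/x_0$. Since $x=e_0+\lambda Bx$ and
$B\psi=\psi$, every $j\ne0$ satisfies
$x_j/\psi_j\le\lambda\max_i(x_i/\psi_i)$. The maximum is therefore attained at
$0$, and $x_1/x_0\le\psi_1=\{2\cos(\pi/N)\}^{-1}\le2/3$. In the other direction,
the sine formula in \eqref{eq:Bentries} gives $B_{1j}\ge B_{0j}/3$, so
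$x_1\ge(x_0-1)/3$. Also $x_0\ge1+\lambda^2B_{0n}^2\ge1+\pi^{-2}$. Hence
\begin{equation}
  -2/3\le\phi\le-1/33 .
  \label{eq:phi}
\end{equation}

\paragraph{Step 4: the two processes.}
Consider the Gaussian autoregression of order $n$ with $\Sigma_t=A$. By the
Yule--Walker equations, its coefficients are $-x_j/x_0$ and its innovation
variance is $\sigma^2=1/x_0$. Let $A'$ be its covariance matrix of size $t+1$.
For $z\in\mathbb R^{t+1}$,
\[
  z^\top A'^{-1}z=z_{1:t}^\top A^{-1}z_{1:t}+(x^\top z_{0:n})^2/x_0
  \le2\norm z^2/\delta ,
\]
because $(x^\top z_{0:n})^2\le x_0\,z_{0:n}^\top A^{-1}z_{0:n}$. So
$A'-\frac\delta2I$ is a positive-semidefinite Toeplitz matrix. By the
Carath\'eodory--Toeplitz theorem \citep{grenander}, it extends to the covariance
of a stationary sequence. Adding white noise of variance $\delta/2$ gives a
Gaussian process $X^0$ with $\Sigma_{t+1}=A'$. By \eqref{eq:blocks} and
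$T\le10t$, this process has $\frac\delta2I\preceq\Sigma_T\preceq20I$.

Let $Z$ be an independent standard normal variable, and put
\[
  X_s=X_s^0+\sqrt\tau\,Z,\qquad\tau\in\{\tau_1,2\tau_1\},\qquad
  \tau_1=\frac1{200S}.
\]
Since $\tau T\le1$, both covariance matrices lie between $\frac\delta2I$ and
$21I$. Multiplying them by $2/\delta$ puts them in the class \eqref{eq:class}.
This rescaling affects neither the divergence nor the relative loss. The two
matrices have all generalized eigenvalues equal to one, except for a single
eigenvalue in $[1,2]$. Their divergence is therefore less than $1/2$.

\paragraph{Step 5: the two values of the target.}
For $s=t$ and $s=t+1$,
\[
  X_s=-\sum_{j=1}^n\frac{x_j}{x_0}X_{s-j}+e_s+\frac{y_0}{x_0}\sqrt\tau\,Z .
\]
The variables $e_t,e_{t+1}$ are independent $N(0,\sigma^2)$, and are independent
of $(Z,X_1,\dots,X_{t-1})$. Given $\F_{t-1}$, the variance of $\sqrt\tau Z$ is
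$\tau/(1+\tau S')$. Here $S'\le S$ is the analogue of $S$ for the leading
submatrix of $A$ of size $t-1$. Put $w=\varrho\,\tau S/(1+\tau S')\le1/100$.
Then
\begin{align*}
  \Var(X_t\mid\F_{t-1})&=\sigma^2(1+w),\\
  \Cov(X_t,X_{t+1}\mid\F_{t-1})&=\sigma^2\{\phi+(1+\phi)w\},\\
  \pre&=\sigma^2\{1+\phi^2+(1+\phi)^2w\}\le3\sigma^2 .
\end{align*}
It follows that
\[
  \It^2=\sigma^2\,\frac{\{\phi+(1+\phi)w\}^2}{1+w}.
\]
By \eqref{eq:phi}, the derivative of this expression in $w$ is at most
$-c\sigma^2$ on $[0,1/100]$. The first value of $\tau$ gives
$w\le\varrho/200$, and the second gives $w\ge\varrho/101$. The two targets thus
differ by at least $c\varrho\sigma^2$. The two-point inequality and
\eqref{eq:varrho} complete the proof. \qed

\end{document}
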